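# Backward step control in stiff valleys and the homogeneous Monge–Ampère equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward step control crosses the Rosenbrock valley in a few sawtooth-shaped steps. We ask for which valleys this speed survives when the walls become arbitrarily steep. We apply Newton's method with the exact backward step rule to $\psi+\frac a2c^2$, where $\{c=0\}$ is a positively curved hypersurface. The iteration starts just outside this hypersurface, the tolerance $H$ is small and fixed, and $a\to\infty$. The relevant path is the gradient flow line of $\psi$ in the metric of the second fundamental form, which we assume to end at a nondegenerate minimizer and whose length we denote by $\ell$. If $\det\nabla^2c\equiv0$, the iterates follow this path in about $2\ell/H$ steps and then converge two-step quadratically, uniformly in $a$. If $\det\nabla^2c>0$, the iteration count tends to infinity and is of order $a^{1/3}$ along a sequence of parameters. If $\det\nabla^2c<0$, the iterates cannot converge to the solution while staying near the path. For real-analytic $c$, convergence along the path is uniform in $a$ for all objectives if and only if $\det\nabla^2c\equiv0$.

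**Key words.** Newton's method, backward step control, penalty function, stiffness, Monge–Ampère equation

**AMS subject classifications.** 65H10, 65K05, 90C30, 35J96

## 1. Introduction.

Suppose that $\psi$ and $c$ are $C^\infty$ functions on an open set $D\subset\mathbb R^n$, $n\ge2$. For large $a>0$, the function
$$\phi=\psi+\tfrac a2c^2$$
has a steep valley with floor $\mathcal M=c^{-1}(0)$. We put $F=\nabla\phi$, $J=\nabla^2\phi$ and $d=-J^{-1}F$, and solve $F=0$ by the iteration $x_{k+1}=x_k+t_kd(x_k)$.

The step sizes come from Potschka's backward step control (BSC) [13]. At the current point $x$, let
$$x^t=x+td(x),\qquad b(t)=t\,|d(x^t)-d(x)|.$$
For a tolerance $H>0$, the step size is the first $t\in[0,1]$ with $b(t)=H$, and it is $1$ if there is no such $t$. We say that the iteration *breaks down* if the segment leaves $D$ or meets a singular point of $J$ before the step ends. Meeting a singular point in this way requires $F$ to lie in the range of $J$ there, since otherwise $b$ blows up.

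The theory in [13] fixes the problem and takes $H$ small, so that the iterates stay close to the Newton path $\dot x=d(x)$. The Rosenbrock experiment [13, §12.2] shows different behavior. There, BSC alternates between long tangential steps and returns to the floor, and it beats all the other globalizations tested. We study this regime by fixing $H$ and letting $a\to\infty$. *For which valleys does the number of steps stay bounded, and which path do the iterates follow?*

Throughout, $|\cdot|$ is the Euclidean norm. We always choose $H$ small first and $a$ large afterwards. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are independent of $H$ and $a$, and $\kappa$ denotes small positive constants of this kind. Some lemmas contain a margin $\eta>0$, which may depend on $H$; constants that depend on it are marked $O_\eta$. The symbol $o(1)$ means convergence to zero as $a\to\infty$ for fixed $H$ and $\eta$, uniformly in the points considered.

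## 2. Contributions.

We assume that the floor is positively curved and that a certain gradient flow line on it leads to a nondegenerate minimizer (A1 and A2 in Section 5). For starting points just outside the floor, the answer then depends on the sign of $\det\nabla^2c$.

- If $\det\nabla^2c\equiv0$, BSC follows the flow line in a number of steps that is bounded in $a$, and we find the leading constant (Theorem 7.3). This case includes the Rosenbrock function and squared distance penalties. Distant starting points are also allowed, apart from a discrete set of heights.
- If $\det\nabla^2c<0$, BSC cannot converge to the solution while staying near the flow line (Theorem 8.2).
- If $\det\nabla^2c>0$, BSC converges, but the count tends to infinity with $a$ and has worst-case order $a^{1/3}$ (Theorem 8.3).

For analytic $c$, the equation $\det\nabla^2c=0$ characterizes uniform convergence along the flow line (Theorem 8.4). The objective need not be convex, and Theorem 7.3 applies to problems whose Newton path misses the only solution.

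All results concern the exact step rule, and they count iterations rather than the work of locating $t_k$. We give no explicit threshold for $a$.

## 3. Summary.

Section 4 reviews related work. Section 5 states the assumptions and describes the geometry, and Section 6 analyzes a single step. The case $\det\nabla^2c\equiv0$ is treated in Section 7 and the other cases in Section 8. Examples follow in Section 9.

## 4. Existing approaches.

The closest work is the analysis of BSC in [13, 14], where the admissible tolerance depends on the problem and hence on $a$. The sawtooth is described in [13, Figure 12.2], but not analyzed. Kratzer [9] shows that step size controls related to that of Deuflhard [3] can converge rapidly to singularities. Möller [10] experiments with a Newton line search that zigzags along ravines.

The slowness of descent methods in curved valleys is well known. It motivated nonmonotone line searches [6], and Jarre [8] proves lower bounds for polygonal descent paths. Brooks [2] observes power laws in the valley width, explains them by a scaling argument, and reduces the exponents with higher-order corrections. Gould [5] obtains fast local convergence by solving a sequence of penalty problems with increasing parameters. Here, $a$ stays fixed during a run and the Newton direction is not modified.

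We use two classical ideas. Equation (6.1) below has the form of a Levenberg–Marquardt system [11]. The ruled structure of solutions of $\det\nabla^2c=0$ goes back at least to Hartman and Nirenberg [7].

## 5. The valley flow.

Let $C=\nabla^2c$ and $T_x=\nabla c(x)^\perp$. Let $P$ be the orthogonal projector onto $T_x$, and put $B=PC|_{T_x}$ and $\gamma=P\nabla\psi$. We fix $y_0\in\mathcal M$ and use the following assumptions.

**A1.** On $D$, we have $\nabla c\ne0$ and $B$ is positive definite.

**A2.** The solution of $\dot y=-B^{-1}\gamma$, $y(0)=y_0$, converges to a nondegenerate local minimizer $y^*\neq y_0$ of $\psi|_{\mathcal M}$.

On $\mathcal M$, the form $B$ is a positive multiple of the second fundamental form. Thus the orbit in A2 depends only on $\mathcal M$ and $\psi|_{\mathcal M}$. The convergence is exponential, so the orbit has finite length $\ell$. We write $y(s)$ for its arc length parametrization, extended by $y^*$ for $s\ge\ell$, and $\Gamma$ for the image. Its tangent field is $X=-B^{-1}\gamma/|B^{-1}\gamma|$.

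By the implicit function theorem applied to $\nabla\psi+\lambda\nabla c=0$, $c=\lambda/a$, the function $F$ has a unique zero $x_a^*=y^*+O(1/a)$ in a fixed neighborhood of $y^*$. The Hessian $J(x_a^*)$ is positive definite (compare [12, Chapter 17]).

Under A1, there is a unique smooth vector field $\nu$ with
$$\nabla c^T\nu=1,\qquad C\nu=\sigma\nabla c,\qquad\text{where }\sigma=\nu^TC\nu .$$
In a basis consisting of a basis of $T_x$ and $\nu$, the form $C$ is block diagonal. Hence $\sigma$ has the sign of $\det C$. Near $\mathcal M$, let $\pi$ be the projection onto $\mathcal M$ along the integral curves of $\nu$. Our starting points are
$$x_0=y_0+r\nu(y_0),\qquad r>0.$$

**Definition 5.1.** *BSC is* stiffly convergent *for $(\psi,c,y_0)$ if the following holds for every $\delta>0$, all sufficiently small $H$, and all $r\in(0,H^2]$. There is an $a_0$ such that the iterates exist and stay within $\delta$ of $\Gamma$ for all $a\ge a_0$, and*
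$$\lim_{k\to\infty}\ \sup_{a\ge a_0}|x_k-x_a^*|=0.$$

**Lemma 5.2.** *Under A1, we have $\partial_\nu\nu=-\sigma\nu-B^{-1}P\nabla\sigma$. If $\sigma\equiv0$, then $\nu$ and $\nabla c$ are constant along segments $x+s\nu(x)$ in $D$, and $c(x+s\nu)=c(x)+s$.*

*Proof.* Differentiating $\nabla c^T\nu=1$ gives $\nabla c^T\partial_w\nu=-\sigma\nabla c^Tw$ for every $w$. In particular, $\nabla c^T\partial_\nu\nu=-\sigma$, and $\partial_\tau\sigma=c'''[\nu,\nu,\tau]$ for $\tau\in T_x$.

Differentiating $C\nu=\sigma\nabla c$ along $\nu$ and multiplying by $\tau$ gives $c'''[\nu,\nu,\tau]+\tau^TC\partial_\nu\nu=0$. This proves the formula. If $\sigma\equiv0$, both $\partial_\nu\nu$ and $\partial_\nu\nabla c=C\nu$ vanish. ∎

We call the valley *ruled* if $\sigma\equiv0$. In general, the Newton increment for $c^2/2$ and the height at which it lands are
$$e=-\frac{c\,\nu}{1+\sigma c},\qquad \omega(x)=c(x+e(x)).$$

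**Lemma 5.3.** *Let A1 hold, and let $\sigma=c^j\tilde\sigma$ near a point of $\mathcal M$, with $j\ge0$ and $\tilde\sigma$ smooth. Then, for small $c>0$,*
$$\omega=\frac{j+3}{j+2}\,\tilde\sigma c^{j+2}+O(c^{j+3}).$$

*Proof.* Let $\zeta(s)$ be the integral curve of $\nu$ with $\zeta(0)=x$, and put $s_1=-c/(1+\sigma c)$. Then $c(\zeta(s))=c+s$. By Lemma 5.2, $\zeta''=O(c^j)$ between $0$ and $s_1$, and $\nabla c(\zeta)^T\zeta''=-\sigma(\zeta)$. Since
$$x+e=\zeta(s_1)-\int_0^{s_1}(s_1-s)\zeta''(s)\,ds,$$
we obtain
$$\omega=c+s_1+\tilde\sigma\int_0^{s_1}(s_1-s)(c+s)^j\,ds+O(c^{j+3}).$$
Up to errors $O(c^{j+3})$, we have $c+s_1=\tilde\sigma c^{j+2}$, and the integral equals $c^{j+2}/(j+2)$. ∎

## 6. A single step.

Under A1 and A2, we fix a compact neighborhood $U$ of $\Gamma$ on which $\pi$ is defined and $|\sigma c|\le1/4$. We take it so small that
$$E(z):=\sqrt{\psi(z)-\psi(y^*)}\asymp|z-y^*|\asymp|\gamma(z)|\qquad\text{for }z\in\pi(U).$$
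The lemmas are applied at a fixed distance from the boundary of $U$, so segments of length $O(H)$ remain in $U$. Statements that do not involve $y^*$ need only A1, and they hold on any compact set where $|\sigma c|\le1/4$.

Define
$$\mu=\nu^TF=ac+\nu^T\nabla\psi,\qquad \rho=\mu/a=c+O(1/a),$$
$$L=\nabla^2\psi-(\nu^T\nabla\psi)C,\qquad W=P(L+\mu C)|_{T_x}.$$
Then $PF=\gamma$, $|F|\asymp|\gamma|+|\mu|$ and $J=L+\mu C+a\nabla c\nabla c^T$. If we write $d=\tau+\beta\nu$ with $\tau\in T_x$, the Newton equation becomes
$$W\tau=-\gamma-\beta PL\nu,\qquad(a+\mu\sigma)\beta=-\mu-\nu^TLd.\tag{6.1}$$
The scaled height $\mu$ thus acts as a Levenberg–Marquardt parameter. Wherever $J$ is invertible, (6.1) implies
$$\beta=-\frac{\rho}{1+\sigma\rho}+O\Big(\frac{|\tau|+|\rho|}a\Big),\qquad d=\tau+e+O\Big(\frac{1+|\tau|}a\Big),\tag{6.2}$$
$$|\gamma|\lesssim(1+|\mu|)|\tau|+|\rho|.\tag{6.3}$$

Choose $\Lambda\ge1$ such that $W/\mu$ is uniformly positive definite for $|\mu|\ge\Lambda$. At $y^*$, the form $L|_T$ is the Hessian of $\psi|_{\mathcal M}$. Hence, for a small constant $\delta_0>0$, we have $W\succeq\kappa(1+|\mu|)I$ whenever
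$$\mu\ge\Lambda,\qquad\text{or}\qquad|x-y^*|\le\delta_0\text{ and }\mu\ge-\delta_0.$$
We call such points *regular*. We call a point *safe* if it satisfies the same condition with $4\Lambda$ and $\delta_0/2$ in place of $\Lambda$ and $\delta_0$. Since $\nu^TJ\nu\ge a/2$ and $PJ\nu=O(1)$, the matrix $J$ is positive definite at regular points. There we have
$$|\tau|\lesssim\frac{|\gamma|+|\rho|}{1+|\mu|}.\tag{6.4}$$

Along a step, put $Q_t=c(x^t)-c(x)-t\beta$. The second equation in (6.1) gives
$$\rho(x^t)=(1-t)\rho+\frac{t\sigma\rho^2}{1+\sigma\rho}+Q_t+O(t|d|/a).\tag{6.5}$$
Next, expand $F(x^1)=\nabla\psi(x^1)+a(c+\beta+Q_1)\nabla c(x^1)$ and subtract the Newton equation $\nabla\psi+\nabla^2\psi\,d+acCd+a(c+\beta)\nabla c=0$. This yields
$$F(x^1)=aQ_1\nabla c(x^1)+a\beta Cd+O\big((1+a|c+\beta|)|d|^2\big).\tag{6.6}$$
Below, a subscript $+$ refers to the next BSC iterate.

**Lemma 6.1.** *Let $J(x)$ be invertible. If $|c|$, $-\mu$ and $|\tau|$ are all at most $\sqrt H$, then $x$ is safe. Consequently, a step along which these bounds hold does not break down.*

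*Proof.* Only the case $|x-y^*|>\delta_0/2$ needs an argument. Then $|\gamma|\gtrsim1$, so (6.3) gives $|\mu|\gtrsim H^{-1/2}$. Since $\mu\ge-\sqrt H$, the point is safe. A first singular point on the step would be a limit of safe points, hence safe, which is impossible. ∎

**Lemma 6.2 (leaving the floor).** *Let $|\tau(x)|\ge\eta$. Then $c(x)=o(1)$, and one of the following holds.*

*i) The step satisfies*
$$x_+=x+t\tau+o(1),\qquad t|\tau|=(1+O(H))\min(|\tau|,H),\qquad c(x_+)\asymp t^2|\tau|^2.$$

*ii) The step breaks down, or $x_+=x+o(1)$ and $|\tau_+|\to\infty$ as $a\to\infty$.*

*If $x$ is safe, then i) holds.*

*Proof.* By (6.1) and the choice of $\Lambda$, we have $\mu=O_\eta(1)$. Therefore $c=O_\eta(1/a)$ and $\beta=O_\eta(|\tau|/a)$, so the direction of $d$ is within $o(1)$ of $T_x$. For $s=t|d|\le2H$, A1 gives $Q_t\asymp s^2$, and hence
$$\mu(x^t)\ge\mu-O_\eta(s)+\kappa as^2\ge\mu-o(1).$$

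For $s\ge a^{-1/4}$, this shows that $\mu(x^t)\gtrsim\sqrt a$. By (6.2) and (6.4), we then have $d(x^t)=O(s^2)+o(1)$, so
$$b(t)=s+O(s^2)+o(1).$$
Thus i) holds if the step reaches $s=a^{-1/4}$.

If the step stops earlier without breaking down, then $|d_+-d|=H|d|/s\ge Ha^{1/4}|d|$. This gives ii). If $x$ is safe, all points with $s\le a^{-1/4}$ are regular and have bounded increments, which excludes ii). ∎

Since $t|\tau|\le2H$ in case i), we can fix a constant $K_1\ge2$ such that $c(x_+)\le K_1H^2$ in that case.

**Lemma 6.3 (progress).** *Fix $K\ge1$. Let $x$ be safe, with $|\tau|\le KH$, $|\rho|\le KH^2$ and $\mu\ge-KH$, and let $t\in[1/K,1]$. Put $z=\pi(x)$, $z'=\pi(x^t)$ and $\hat\rho=|\rho|+1/a$. Then*
$$E(z')\le E(z)-\kappa|\tau|+O(\hat\rho).\tag{6.7}$$
*If $z$ is at least a fixed positive distance from $y^*$, then, with a constant depending on that distance,*
$$z'=z+t|\tau|X(z)+O\big(H(|\tau|+\hat\rho)\big).\tag{6.8}$$

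*Proof.* Note that $|c|+|\beta|\lesssim\hat\rho$. The function $\Psi=\psi\circ\pi$ satisfies $\partial_\nu\Psi=0$. Moreover, $\psi=\Psi+c\chi$ with a smooth function $\chi=\nu^T\nabla\psi+O(c)$. Taylor's formula therefore gives
$$\Psi(x^t)-\Psi(x)=t\gamma^T\tau+\tfrac{t^2}2\tau^TL\tau+O(|\tau|^3+\hat\rho|\tau|+\hat\rho^2).$$
By (6.1), $\gamma^T\tau=-\tau^TW\tau+O(\hat\rho|\tau|)$. The bound on $\mu$ gives $\tau^TL\tau\le\tau^TW\tau+O(H|\tau|^2)$. By regularity and Young's inequality, the difference above is at most $-\kappa(1+|\mu|)|\tau|^2+O(\hat\rho^2)$.

By (6.3), $E(z)|\tau|\lesssim(1+|\mu|)|\tau|^2+\hat\rho^2$. Hence, for every sufficiently small $\kappa$,
$$E(z')^2\le(E(z)-\kappa|\tau|)^2+O(\hat\rho^2).$$
By (6.4), we may choose $\kappa$ so that $E(z)-\kappa|\tau|\ge-\hat\rho$. Taking square roots proves (6.7).

Away from $y^*$, (6.1) gives $\mu B\tau=-\gamma+O(H)$ with $|\gamma|\gtrsim1$. Thus $\mu>0$ and $\tau/|\tau|=X(z)+O(H)$. Now (6.8) follows from $\partial_\nu\pi=0$ and $\partial_\tau\pi=\tau+O(|c||\tau|)$. ∎

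We combine (6.8) with the usual error bound for the explicit Euler method. Fix $\delta_1\in(0,\ell)$, and suppose that
$$z_0=y_0+O(H),\qquad z_{j+1}=z_j+s_jX(z_j)+\zeta_j,\qquad0\le s_j=O(H),\qquad\sum_j|\zeta_j|=O(H).$$
Then, with constants depending on $\delta_1$,
$$z_j=y(s_0+\dots+s_{j-1})+O(H)\tag{6.9}$$
until the sum first exceeds $\ell-\delta_1$. By induction, the recursion is needed only while $z_j$ is close to this part of $\Gamma$.

## 7. Ruled valleys.

In this section A1 and A2 hold and $\sigma\equiv0$. Expanding $c$ at $x+t\beta\nu$ and using Lemma 5.2 shows that $Q_t\asymp t^2|\tau|^2$ when $t|\tau|$ is small. Also, $Cd=C\tau$ and $a\beta=-\mu+O(|d|)$. For bounded $d$, equations (6.5) and (6.6) become
$$\mu(x^t)=(1-t)\mu+aQ_t+O(t|d|),\tag{7.1}$$
$$F(x^1)=aQ_1\nabla c(x^1)+O(|\mu||\tau|+|d|^2).\tag{7.2}$$

**Lemma 7.1 (returning to the floor).** *Let $c=c(x)\ge\eta$ and $q=c|\nu|/H$, with $|q-1|\ge\eta$. Assume that the segment from $x$ to $\pi(x)=x-c\nu\in U$ lies in a fixed compact subset of $D$.*

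*i) If $q>1$, then $x_+=x-q^{-1/2}c\nu+o(1)$.*

*ii) If $q<1$, then $x_+=\pi(x)+o(1)$ is safe, $\mu_+\ge-O(c)$ and $|\tau_++c\nu|\le H+o(1)$. Moreover, either $|\tau_++c\nu|=H+o(1)$ or $\mu_+=O(c)$.*

*Proof.* We have $\tau=O_\eta(1/a)$ and $d=-c\nu+o(1)$. Equations (7.1) and (6.2) give
$$\mu(x^t)=(1-t)\mu+O(c),$$
$$d(x^t)-d=\tau(x^t)+tc\nu+o(1)(1+|\tau(x^t)|).$$
For $t\le1-a^{-1/2}$, we have $\mu(x^t)\to\infty$. Thus $\tau(x^t)=o(1)$ and $b(t)=t^2qH+o(1)$, which proves i).

If $q<1$, the step goes beyond $t=1-a^{-1/2}$. From there on, $b(t)\le H$ forces $|\tau(x^t)|\le2H$, so Lemma 6.1 applies. The two alternatives in ii) correspond to $b(t)=H$ and $t=1$. ∎

In case ii), the step rule lowers $\mu$ until the tangential increment has length about $H$, or until $\mu$ is almost zero. This is the search for the multiplier of a trust region subproblem.

**Lemma 7.2 (uniform local convergence).** *Let $x\in U$ and $\varepsilon=|F(x)|\le H^{3/2}$. Then the next two steps are full and have length $O(\varepsilon)$, and the residual after them is $O(\varepsilon^2)$.*

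*Proof.* We use subscripts $0,1,2$ for the three iterates. The first lies within $O(H^{3/2})$ of $y^*$ and is safe. Put $h=|\tau_0|+\varepsilon/a$. Then $|d_0|\lesssim h\lesssim\varepsilon$.

For a full first step, (7.2) gives $\gamma_1=O(\varepsilon h)$ and $\mu_1=aQ_1+O(\varepsilon h)$, with $Q_1\asymp|\tau_0|^2$. It follows that
$$1+|\mu_1|\asymp1+a|\tau_0|^2,\qquad|\rho_1|\lesssim\varepsilon h,\qquad|\tau_1|\lesssim\frac{\varepsilon h}{1+a|\tau_0|^2},\qquad|d_1|\lesssim\varepsilon h.$$
By (7.1), we have $\mu\ge-O(\varepsilon)$ and $|\rho|+|\gamma|\lesssim\varepsilon$ along both full segments. They therefore consist of safe points, and $b=O(\varepsilon)<H$ on both. So BSC accepts both full steps. A second use of (7.2) yields
$$|F_2|\lesssim a|\tau_1|^2+|\mu_1||\tau_1|+|d_1|^2\lesssim\varepsilon^2\,\frac{a|\tau_0|^2+\varepsilon^2/a}{(1+a|\tau_0|^2)^2}+\varepsilon h\lesssim\varepsilon^2.\qquad∎$$

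Let $\mathcal Q$ be the set of $q_0\ge1$ for which the recursion $q_{j+1}=q_j-\sqrt{q_j}$ hits $1$ exactly. It is an increasing sequence $1,\,2.618\ldots,\,\dots$ without a finite accumulation point.

**Theorem 7.3 (convergence in ruled valleys).** *Let A1 and A2 hold, let $\det\nabla^2c\equiv0$, and let $y_0+[0,R]\nu(y_0)\subset D$. For every $\delta>0$ there is an $\overline H>0$ with the following property. Suppose that*
$$H\le\overline H,\qquad 0<r\le R,\qquad q_0:=r|\nu(y_0)|/H\notin\mathcal Q.$$
*Then, for all sufficiently large $a$, BSC does not break down and:*

*i) $|x_k-y(kH/2)|\le\delta$ for all $k\ge m$, where $m\le2\sqrt{q_0}$, and $m=0$ if $q_0<1$;*

*ii) there is a $k^*\le(2\ell+\delta)/H$ from which on all steps are full and*
$$|x_{k^*+j}-x_a^*|\le2^{-2^{\lfloor j/2\rfloor}}\qquad\text{for all }j\ge0.$$

*In particular, BSC is stiffly convergent.*

*Proof.* Let $m$ be the first index with $q_m<1$. Since $\sqrt{q_{j+1}}\le\sqrt{q_j}-1/2$, we have $m\le2\sqrt{q_0}$. By Lemma 7.1 i),
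$$x_m=y_0+q_mH\nu(y_0)/|\nu(y_0)|+o(1),\qquad0<q_m<1.$$
Apply Lemma 7.1 ii). Its second alternative would give $\gamma(y_0)=O(H)$ by (6.3), which is false for small $H$. Thus $|\tau(x_{m+1})|\ge(1-q_m)H-o(1)$. By Lemma 6.2, the point $x_{m+2}=y_0+O(H)$ is *raised*, meaning that $\eta\le c\le K_1H^2$ for a suitable $\eta>0$ independent of $a$.

Now let $x$ be any raised iterate, put $z=\pi(x)$, and let $x'$ and $x''$ be the next two iterates. By Lemma 7.1, $x'=z+o(1)$ is safe and $\mu'\ge-O(H^2)$. There are two cases.

*Case 1: $|\tau'|=H+O(H^2)$.* By Lemma 6.2, the step from $x'$ has $t=1-O(H)$, and $x''$ is raised, with $c(x'')\asymp H^2$. Lemma 6.3 applies at $x'$ with $\hat\rho=o(1)$. It gives
$$E(\pi(x''))\le E(z)-\kappa H.\tag{7.3}$$
Away from $y^*$, it also gives $\pi(x'')=z+HX(z)+O(H^2)$.

*Case 2: $\mu'=O(H^2)$ and $|\tau'|\le H+O(H^2)$.* By (6.3), $z=y^*+O(H)$. If $|\tau'|\le H^2$, then $|F(x')|=O(H^2)$.

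Otherwise, Lemma 6.2 shows that $x''=x'+d'+O(H^2)$ is raised, with $c(x'')\gtrsim H^4$. By (7.2), $\gamma(x'')=O(H^2)$. The next iterate therefore has $\gamma=O(H^2)$, and $\tau=O(H^2)$ by (6.4). It again falls under Case 2, so its residual is $O(H^2)$.

Thus, at most three steps after a raised iterate in Case 2, the residual is $O(H^2)$. Repeated use of Lemma 7.2 then gives convergence to $x_a^*$ with the bound in ii).

It remains to count the pairs of steps in Case 1. Fix $\delta_1\ll\delta$. By (6.9), the projection of the $j$th raised iterate is $y(jH)+O(H)$ until $jH$ exceeds $\ell-\delta_1$. Case 2 cannot occur during this time. Afterwards $E\lesssim\delta_1$. By (7.3), at most $O(\delta_1/H)$ further pairs occur, all within $O(\delta_1)$ of $y^*$. Since $mH=O(\sqrt H)$, both assertions follow. ∎

## 8. Valleys that are not ruled.

If $\omega\ne0$, the return step either stops short of the floor or aims beyond it.

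**Lemma 8.1.** *Let A1 hold and $\eta\le c(x)\le K_1H^2$.*

*i) If $\omega(x)\ge\eta$, the step is full and $x_+=x+e(x)+o(1)$.*

*ii) If $\omega(x)\le-\eta$, then either the step breaks down, or $x_+=x+O(H^2)$ and $|\tau_+|\ge H/2$.*

*Proof.* We have $d=e+o(1)=O(H^2)$. The function $t\mapsto c(x+te)$ has derivative $-c(1+O(c))$, so it is decreasing. In case i), the whole segment therefore has $c\ge\eta/2$. Its increments are $O(H^2)$, and $b<H$.

In case ii), $\mu(x^1)\to-\infty$. Hence $J(x)$ is positive definite and $J(x^1)$ is not positive semidefinite, so the segment contains a singular point. Unless the step breaks down, it ends with $b(t)=H$. Then $|d_+|\ge H-O(H^2)$, and (6.2) gives the claim. ∎

Suppose that $\omega>0$ at all points near $y_0$ with $c>0$, and let $r\le H^2$. Since $\omega=O(c^2)$, the iterates of $x\mapsto x+e(x)$ from $x_0$ have positive, geometrically decreasing heights. Lemma 8.1 i) then shows that
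$$\limsup_{a\to\infty}|x_k-y_0|\lesssim H^2\qquad\text{for every }k,\tag{8.1}$$
with a constant independent of $k$.

**Theorem 8.2 (failure of convergence).** *Let A1 hold, let $\psi$ be any smooth function, and let $\mathcal K\subset\mathcal M$ be a compact set containing $y_0$. Assume that $\omega<0$ at all points near $\mathcal K$ with $c>0$; this holds if $\det\nabla^2c<0$ on $\mathcal K$.*

*Then $\mathcal K$ has a neighborhood $U$ such that, for small $H$, $r\in(0,H^2]$ and all sufficiently large $a$,*
$$|d(x_k)|\gtrsim r$$
*as long as the iterates exist and stay in $U$. They therefore cannot stay in $U$ and converge to a zero of $F$ at which $J$ is invertible. If $\mathcal K=\mathcal M$, they never leave $U$.*

*Proof.* The sufficient condition follows from Lemma 5.3 with $j=0$. Consider the sets
$$\mathcal A_1=\{\kappa r\le c\le K_1H^2\},\qquad\mathcal A_2=\{|\tau|\ge H/2\}.$$
For small $\kappa$, we have $x_0\in\mathcal A_1$. By compactness, $\omega$ is bounded away from zero on $\mathcal A_1\cap U$. Unless a step breaks down, Lemma 8.1 ii) takes $\mathcal A_1$ into $\mathcal A_2$, and Lemma 6.2 takes $\mathcal A_2$ into $\mathcal A_1\cup\mathcal A_2$.

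On both sets, $|d|\gtrsim r$. All steps have length $O(H)$ and all iterates have $c=O(H^2)$, which proves the last assertion. ∎

**Theorem 8.3 (slow convergence).** *Let A1 and A2 hold, let $\det\nabla^2c>0$ on $\Gamma$, and fix $0<\varepsilon<|y_0-y^*|/2$. For small $H$ and $r\in(0,H^2]$, BSC converges to $x_a^*$ for all sufficiently large $a$. The first index $N(a)$ from which on $|x_k-x_a^*|\le\varepsilon$ satisfies*
$$\lim_{a\to\infty}N(a)=\infty,\qquad0<\limsup_{a\to\infty}a^{-1/3}N(a)<\infty.$$

*Proof.* We may assume that $C$ is positive definite on $U$, so that $Q_t\asymp t^2|d|^2$ for short steps. The first limit follows from Lemma 5.3 and (8.1).

*Invariant bounds.* We claim that, for a large constant $K$, all iterates and step sizes satisfy the hypotheses of Lemma 6.3 while the iterates remain in $U$. The bounds on the iterate hold at $x_0$. If $|\tau|\ge H$, the induction step is Lemma 6.2.

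Let $|\tau|<H$. Then $|d|\le2H$, and (6.5) gives
$$\mu(x^t)\ge(1-t)\mu-O(tH),\qquad|\rho(x^t)|\le(1-t/2)|\rho|+O(tH^2).$$
These inequalities preserve the bounds on $\mu$ and $\rho$.

For $t\le1/2$, the point $x^t$ is regular and $1+|\mu(x^t)|\gtrsim1+|\mu|$. Equations (6.3) and (6.4) then give $|d(x^t)|\lesssim H$, with a constant independent of $K$. Hence the step reaches some $t_0>0$ independent of $K$. Beyond $t_0$, the inequality $b\le H$ gives $|d(x^t)|\le2H+H/t_0$. Lemma 6.1 completes the induction.

*Upper bound.* Since $t\ge1/K$, equation (6.5) implies
$$\sqrt{|\rho_+|}\le(1-\kappa)\sqrt{|\rho|}+O(|\tau|+1/a).$$
For a small constant $\theta>0$, put
$$V=E(\pi(x))+\theta\sqrt{|\rho|},\qquad g=|\tau|+\sqrt{|\rho|}.$$
Using (6.7), the bound $|\rho|\lesssim H\sqrt{|\rho|}$, and (6.3), we obtain
$$V_+\le V-\kappa g+O(1/a),\qquad V\lesssim g+ag^3+1/a.$$
Fix a small constant $\varepsilon_1>0$. While $V\ge\varepsilon_1a^{-1/2}$, the second inequality gives $g\gtrsim(V/a)^{1/3}\gg1/a$. Thus $V_+\le V-\kappa g/2$. It follows that $\sum g_k\lesssim1$, and that $V^{2/3}$ decreases by at least a constant times $a^{-1/3}$ per step.

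The bound on $\sum g_k$ makes the errors in (6.8) sum to $O(H)$. By (6.9), the iterates follow $\Gamma$ until they are within $O(\delta_1)$ of $y^*$. After that, the decrease of $V$ keeps them there. In particular, they remain in $U$, and $V<\varepsilon_1a^{-1/2}$ after $O(a^{1/3})$ steps.

At that point, $\vartheta=\sqrt a\,|\gamma|+|\mu|$ is $O(\varepsilon_1)$ and $|d|\lesssim\vartheta/\sqrt a$. By (6.5), $\mu=O(\vartheta)$ along the next step, which is therefore safe and full. Equation (6.6) gives $\vartheta_+\lesssim\vartheta^2$. The iterates consequently converge to $x_a^*$ with total further displacement $O(a^{-1/2})$.

*Lower bound.* We work in a fixed ball around $y_0$, of radius less than $|y_0-y^*|/4$, on which $|\gamma|\asymp1$. Suppose that $\rho$ belongs to one of the ranges
$$[a^{-0.4},\,2H^2],\qquad[a^{-0.7},\,a^{-0.6}].$$
Then $|\tau|\asymp1/(a\rho)$ and $|\beta|\asymp\rho$. By (6.5),
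$$\rho(x^t)\asymp(1-t)\rho+t\rho^2+t^2(a\rho)^{-2}\gtrsim a^{-0.8}.$$
So the increments along the segment are $O(H^2)$, and the step is full. Put $h=-\log\rho$ and $\xi=\log(a^{2/3}\rho)$. For a constant $K_2$, we have
$$|h_+-2h|\le K_2\ \text{ in the first range},\qquad|\xi_++2\xi|\le K_2\ \text{ in the second}.\tag{8.2}$$

Let $\bar h=-\log c(x_0)$, which exceeds $200K_2$ for small $H$. For large $k$, put $M=2^k\bar h$ and let $\log a$ vary over $[2.8M,3.2M]$. Induction in (8.2) gives
$$|h_j-2^j\bar h|\le0.01\cdot2^j\bar h\qquad\text{for }j\le k+1,$$
because $h_j\le1.01M<0.4\log a$ for $j\le k$. These steps have total length $O(H^2)$.

The function $\xi_{k+1}$ is continuous in $a$. It is below $-0.1M$ at the left endpoint and above $0.1M$ at the right endpoint. Hence its range is exactly $[-K_2,K_2]$ on some compact interval $I_0$ of parameters.

By (8.2), the values $\xi=K_2$ and $\xi=-K_2$ lead to $\xi_+\le-K_2$ and $\xi_+\ge K_2$, respectively. The intermediate value theorem thus gives nested compact intervals $I_j$ on which $\xi_{k+1+j}$ has range $[-K_2,K_2]$. Each of these steps has length $O(a^{-1/3})$. The iterates therefore stay in the ball, and the construction continues, as long as $j\le\kappa(\min I_j)^{1/3}$.

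At the first $j$ violating this inequality, the parameter $a=\min I_j$ satisfies $N(a)>\kappa a^{1/3}$. Letting $k\to\infty$ finishes the proof. ∎

**Theorem 8.4 (characterization).** *Let $D$ be connected, let $c$ be real-analytic and satisfy A1, and let $\mathcal M\ne\emptyset$. Then BSC is stiffly convergent for all smooth $\psi$ and all $y_0$ satisfying A2 if and only if*
$$\det\nabla^2c\equiv0.$$

*Proof.* Sufficiency is Theorem 7.3. Conversely, suppose that $\sigma\not\equiv0$. Near a point of $\mathcal M$, use $c$ as one of a system of analytic coordinates. We can then write $\sigma=c^j\tilde\sigma$, with $\tilde\sigma(y^*)\ne0$ at some $y^*\in\mathcal M$. By Lemma 5.3, $\omega$ has the sign of $\tilde\sigma(y^*)$ at all points near $y^*$ with $c>0$.

Take $\psi(x)=|x-y^*|^2$ and $y_0\in\mathcal M\setminus\{y^*\}$ close to $y^*$. Then A2 holds and $\Gamma$ lies close to $y^*$. If the sign is positive, (8.1) excludes uniform convergence. If it is negative, Theorem 8.2 with $\mathcal K=\Gamma$ excludes convergence near $\Gamma$. ∎

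## 9. Examples.

**9.1. The Rosenbrock function.** Let $x=(u,v)$, $\psi=(1-u)^2$ and $c=u^2-v$. The classical function has $a=200$. The valley is ruled, with $\nu=(0,-1)$. The starting point $(-10,10)$ of [13] has $r=90$ and $\ell\approx102.5$. For small $H$ with $90/H\notin\mathcal Q$, Theorem 7.3 gives about $205/H$ steps for all sufficiently large $a$.

For comparison, we apply the familiar scaling argument to three monotonicity tests. The third is the natural monotonicity test of [3], which the restrictive test of [1] strengthens.

**Proposition 9.1.** *Let $a\ge1$, and start a damped Newton iteration at $(-10,10)$ with any step sizes in $(0,1]$. Suppose that each step satisfies at least one of*
$$\phi_+\le\phi,\qquad|F_+|\le|F|,\qquad|J^{-1}F_+|\le|J^{-1}F|.$$
*Then at least $a^{1/3}$ steps are needed to reach $u\ge0$.*

*Proof.* Put $\lambda=ac$, $w=1-u$ and $s=u_+-u$. Direct calculation gives
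$$s=\frac{tw}{1+\lambda},\qquad\lambda_+=(1-t)\lambda+as^2.$$
Thus $\lambda>0$, $0<w\le11$ and $(1+\lambda)s\le11$ throughout. Suppose that some step has $as^3>363$. Then all three tests fail:

- We have $\lambda_+-\lambda\ge as^2/2$, so $\phi_+-\phi\ge-22s+as^4/8>0$.
- We have $|F_+|\ge as^2>242/s\ge22(1+\lambda)\ge|F|$.
- The first component of $J^{-1}F_+$ is $(\lambda_+s-w_+)/(1+\lambda)$, which exceeds $352/(1+\lambda)$. On the other hand, $(1+\lambda)|J^{-1}F|\le231+121/(as^2)\le352$.

Hence every step has $s\le(363/a)^{1/3}<10a^{-1/3}$. ∎

**9.2. Nonconvex objectives.** Let $\psi$ depend only on $u\in\mathbb R^{n-1}$, and take $c=|u|^2/2-v$. The valley is ruled, and the flow in A2 is $\dot u=-\nabla\psi(u)$. For a coercive Morse function, A2 holds for almost every $u_0$ by the stable manifold theorem. Under the conditions of Theorem 7.3, BSC thus finds the local minimizer selected by steepest descent, without modifying the Hessian or evaluating $\psi$.

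The Newton path can fail on such problems. Take $n=2$, $c=u^2-v$, $\psi'(u)=(u-1)(1+100u^2)$ and $x_0=(0,-r)$. Then A2 holds, and the only zero of $F$ is $(1,1)$.

Along the Newton path, $F$ is a decreasing positive multiple of $F(x_0)$ (see [4, 13]). The quantity $\lambda=ac$ therefore decreases strictly, and it satisfies
$$\lambda=\frac{-\psi'(u)}{2u+1/(ar)}.$$
For $ar\ge3$, the right-hand side is below $9$ at $u=0.1$ and above $9$ at $u=0.5$. So the Newton path never reaches $u=0.5$. Nevertheless, BSC converges to $(1,1)$ for every small $H$ with $r/H\notin\mathcal Q$ and all sufficiently large $a$.

**9.3. Three penalties for the sphere.** The functions
$$|x|-1,\qquad\tfrac12(|x|^2-1),\qquad\log|x|$$
have the same values and gradients on the unit sphere. Their Hessian determinants are zero, positive and negative, respectively. Take any objective satisfying A2, a small tolerance, and a start with $0<r\le H^2$. For large $a$, BSC converges uniformly in $a$ with the first penalty. With the second, it needs order $a^{1/3}$ steps along a sequence of parameters. With the third, it never converges to the solution.

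## 10. Conclusions.

In a stiff, positively curved, ruled valley, each tooth of the BSC sawtooth is a trust region step on the floor. The return step selects the multiplier, and the next step carries out the move. The iterates then follow a gradient flow, and their number is bounded independently of the stiffness. Among analytic constraints with positively curved level sets, uniform convergence along this flow for all objectives holds exactly for solutions of the homogeneous Monge–Ampère equation. The Rosenbrock constraint is one of them.

We have not determined the iteration count for typical parameters when $\det\nabla^2c>0$. The bisection realization of [13] and floors of higher codimension also remain open.
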